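# Survey-Free Sensor Localization at the Optimal Rate under Gaussian Shadowing

Claude

*Autonomous unpublished manuscript*

We show that, under rough isotropic Gaussian shadowing with enough base stations, a site survey does not improve the error exponent of signal-strength localization. Suppose $m$ sensors are placed uniformly at random in an unknown convex planar region, and each takes one reading from each of $n$ base stations. A reading is the sum of an unknown smooth path loss, a stationary isotropic Gaussian field, and Gaussian noise. The field has an unknown spectrum comparable to a Matérn spectrum of known roughness $H\le1/2$. The noise level $\sigma$ is known and polynomially small in $m$. Put $h=\max(m^{-1/2},\sigma^{1/H})$. If $nH>4$, then for every $\varepsilon>0$ and all large $m$, a polynomial-time algorithm given only three well-spread anchors mislocates a sensor by more than $t$ with probability at most $m^\varepsilon(h/t)^{nH-2}$. For $t$ between $h$ and a constant, no estimator improves on this by more than a factor $O(m^\varepsilon)$, even if it knows the model and half of the positions. With exponentially correlated shadowing and no noise, nine base stations thus give expected error $m^{-1/2+\varepsilon}$. Nine is also the fewest for which the largest error in the network can be polynomially small.

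Categories and Subject Descriptors: C.2.1 [**Computer-Communication Networks**]: Network Architecture and Design; G.3 [**Probability and Statistics**]

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Localization, fingerprinting, shadowing, minimax rates, first-passage percolation, multidimensional scaling

## 1. INTRODUCTION

The irregular part of a radio signal carries geometric information. Shadowing spoils the conversion of a reading into a range. But if its statistics are the same at every place and in every direction, it also acts as a ruler laid over the deployment area. This article determines how accurately that ruler can be read.

Let $x_1,\dots,x_m$ be unknown sensor positions in the plane. Sensor $j$ records a *fingerprint* $Y_j\in\mathbb R^n$, consisting of the strengths of $n$ base stations in decibels. The usual description of such readings is

$$Y_j=g(x_j)+F(x_j)+\sigma\zeta_j, \tag{1}$$

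where $g$ is the path loss, $F$ is a Gaussian shadowing field, and $\zeta_j$ is standard Gaussian noise. The standard covariance for $F$ is exponential [Gudmundson 1991], which corresponds to roughness $H=1/2$.

Nguyen et al. [2005] proposed to avoid ranging by learning positions directly from the readings. Their bound on the expected error is at best of order $N^{-1/6}$, where $N$ is the number of sensors of known position. The error they observed was about a third of the spacing between those sensors, and for higher accuracy they pointed back to precise signal models. The designer thus appears to need either a dense survey or a calibrated model.

We prove that under (1), asymptotically, neither is needed. We assume a uniform deployment in a convex region, smooth path loss, isotropic shadowing with $H\le1/2$, polynomially small noise, and $nH>4$. The region, the path loss, the covariance and the base station positions are unknown. With three anchors and $h=\max(m^{-1/2},\sigma^{1/H})$, our algorithm achieves

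$$\mathbb P(|\hat x_j-x_j|>t)\le m^\varepsilon(h/t)^{nH-2}$$

(Theorem 3.4). Apart from the factor $m^\varepsilon$, this entire tail is optimal, even among estimators that know the model and have surveyed half of the network (Theorem 5.1). The optimal exponents of the expected error and of the largest error follow.

The algorithm has three phases. The first removes sensors near points where distant parts of the region have almost the same fingerprint. The second computes a shortest-path metric on fingerprints, which isotropy forces to be roughly Euclidean. The third repeatedly builds a new distance matrix from the previous one. Each round extends the range of reliable distances by a power of $m$, while the absolute error grows only by $m^{o(1)}$. This works because the mean error of a round is a pure dilation, and its fluctuations cancel over two-dimensional neighborhoods.

Earlier work reduces the survey in several ways. Moscovich et al. [2017] use unlabeled fingerprints to obtain rates governed by the number of labeled ones. Peterfreund et al. [2022] match fingerprints to a known floor plan. Channel charting [Studer et al. 2018] and Gaussian process latent variable models [Lawrence 2005] fit coordinates without labels. Sampson and Guttorp [1992] and Baryshnikov and Tan [2006] extract geometry from correlations estimated over many realizations of a field. The closest result is that of Anderes and Chatterjee [2009], who consistently recover a smooth deformation from one realization of an isotropic field observed on a known grid. Here no coordinates are given, even deformed ones. We know of no earlier determination of the optimal rate for fixed $n$.

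Several ingredients have familiar origins. Shortest paths followed by multidimensional scaling form the Isomap method [Tenenbaum et al. 2000]. The use of isotropy and concentration for passage times follows Euclidean first-passage percolation [Howard and Newman 2001]. Improving errors scale by scale is an idea from quantitative homogenization [Armstrong et al. 2019], and the fast decorrelation of even Gaussian functionals goes back to Breuer and Major [1983]. The value $nH=4$ is the critical one for double points of fractional Brownian fields on the plane [Talagrand 1998].

Section 2 develops three tools. Section 3 describes and analyzes the algorithm, and Section 4 gives its cost. Section 5 proves the lower bounds, and Section 6 discusses limitations.

## 2. GAUSSIAN FIELDS AND MULTIDIMENSIONAL SCALING

Fix $n\ge1$, $H\in(0,1)$, $\kappa\ge2$ and $\varepsilon>0$. Positive constants $C,c$ depend only on these, and $m$ is always large in terms of them. Put $\lambda=\log m$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, for $|X|\le\lambda^CY$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(m^{-A})$ for every $A$. Polynomially many such events, with uniform bounds, hold simultaneously w.o.p.

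### 2.1 The Shadowing Field

Let $F:\mathbb R^2\to\mathbb R^n$ be a continuous, centered, stationary Gaussian field. Its spectral density $f(\omega)$ is a real symmetric matrix that depends only on $|\omega|$ and satisfies

$$\kappa^{-1}(1+|\omega|^2)^{-1-H}I\preceq f(\omega)\preceq\kappa(1+|\omega|^2)^{-1-H}I. \tag{2}$$

Different base stations may therefore be correlated. The Cameron–Martin norm of $F$ is equivalent to the Sobolev norm given by $\|u\|^2=\int(1+|\omega|^2)^{1+H}|\hat u|^2$.

We use three standard facts about a centered Gaussian element $G$ with Cameron–Martin norm $\|\cdot\|_G$ [Bogachev 1998; Pisier 1986].

- *Shifts.* We have $\mathbb P(G+u\in A)\le e^{\|u\|_G^2/2}\mathbb P(G\in A)^{1/2}$. If $|X|\le1$, the first and second derivatives of $u\mapsto\mathbb EX(G+u)$ in directions $v,w$ are bounded by $\|v\|_G$ and $2\|v\|_G\|w\|_G$.
- *Isoperimetry.* Let $\Phi$ be the normal distribution function. If $\mathbb P(G\in A)\ge\Phi(z)$, then $G\in A+\{u:\|u\|_G\le s\}$ with probability at least $\Phi(z+s)$.
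- *Pisier's inequality.* If $X$ is Lipschitz in Cameron–Martin directions and $p\ge2$, then $\|X-\mathbb EX\|_{L^p}\le C\sqrt p\,\|\,|\nabla X|\,\|_{L^p}$.

By (2), $\mathbb E|F(x)-F(y)|^2\le C|x-y|^{2H}$. The Dudley and Borell inequalities then show that the oscillation of $F$ on a disc of radius $t\le10$ exceeds $st^H$ with probability at most $Ce^{-cs^2}$.

We also need local nondeterminism [Pitt 1978]. Let $Z$ be a linear combination of field values at points at distance at least $t$ from $x$, where $t\le10$. Then

$$\operatorname{Var}(v\cdot F(x)+Z)\ge c|v|^2t^{2H}. \tag{3}$$

To see this, take a smooth bump supported in $B(x,t)$ and equal to $v/|v|$ at $x$. Its norm is at most $Ct^{-H}$, and the linear functional in (3) takes the value $|v|$ on it. Consequently, given the field at those other points,

$$\mathbb P\big(F(x)\text{ lies in a given ball of radius }s\big)\le C(s/t^H)^n. \tag{4}$$

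### 2.2 Near Coincidences

Let $nH>4$ and $m^{-1/2}\le h\le1$. We show that $F$ seldom returns to a value it has already taken.

Fix $t\in[h,1]$ and $x\in t\mathbb Z^2$. Let $N$ count the $y\in t\mathbb Z^2\cap B(x,3)$ with $|F(y)-F(x)|\le3\lambda t^H$. Expand $\mathbb EN^K$ as a sum over $y_1,\dots,y_K$, and apply (4) to one point at a time. The factor for $y_k$ is at most $C\lambda^n(1+d/t)^{-nH}$, where $d$ is its distance to $\{x,y_1,\dots,y_{k-1}\}$. The sum of this factor over $y_k$ is at most $Ck\lambda^n$. Hence $\mathbb EN^K\le(CK\lambda^n)^K$, and Markov's inequality with $K=\lceil\lambda^2\rceil$ gives $N\lesssim1$ w.o.p.

Next fix $t\ge4h$ and a disc of radius $u\ge t$. Let $N$ count the pairs $y,y'\in h\mathbb Z^2\cap B(0,2)$ such that $y$ is within $h$ of the disc, $|y-y'|\ge t/2$, and $|F(y)-F(y')|\le2\lambda^3h^H$. For the $k$th pair in the expansion of $\mathbb EN^K$, let $d$ be the larger of the distances from $y$ and $y'$ to the set of earlier points. Applying (4) to the farther point gives a factor at most

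$$C\lambda^{3n}\big[(1+d/h)^{-nH}+(h/|y-y'|)^{nH}\big].$$

Because $nH>4$, the first term in brackets sums to at most $Ck^2$. The second sums to at most $C(u/t)^2(h/t)^{nH-4}$. Markov's inequality applies as before. Rounding to the lattices, and taking a union bound over lattice centers and dyadic scales, yields the following.

**LEMMA 2.1.** *If $nH>4$, then w.o.p., for all $x\in B(0,m)$ and $t\in[h,1]$:*

*(a) The oscillation of $F$ on $B(x,t)$ is at most $\lambda t^H$.*

*(b) The set $\{y\in B(x,1):|F(y)-F(x)|\le t^H\}$ is covered by $\tilde O(1)$ discs of radius $t$.*

*(c) Let $u\ge t\ge4h$. Consider the $y\in B(x,u)\cap B(0,1)$ for which some $y'\in B(0,1)$ has $|y-y'|\ge t$ and $|F(y)-F(y')|\le\lambda^3h^H$. They are covered by $\tilde O(1+(u/t)^2(h/t)^{nH-4})$ discs of radius $h$.*

We will often use one consequence of (b). Take a sequence of points starting at $x$ with steps at most $b$, or a continuous path, with $b=0$. If $F$ stays within $Ct^H$ of $F(x)$ along it, where $t\ge h$, then

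$$\min(1,\text{diameter})\lesssim t+b. \tag{5}$$

### 2.3 Averages of Even Local Statistics

Let $H\le1/2$ and $m^{-1}\le\ell\le1/2$. Let $q$ range over the squares of a grid of side $\ell$ that meet $B(0,1)$, and let $B_q$ be the concentric disc of radius $2\ell$. Let $\Pi$ be a marked Poisson process independent of $F$.

Call $X_q(F,\Pi)$ an *even local statistic* if it depends only on $\Pi$ and the increments of $F$ in $B_q$, and its mean over $\Pi$ is an even function of $F$. We show that such statistics, with $|X_q|\le a_q$, add up almost as if they were independent. Write $\|a\|_2^2=\sum a_q^2$.

*Decomposing the field.* Take a nonzero smooth radial bump $\chi\ge0$ supported in $B(0,1/2)$, and set

$$f_*(\omega)=c\int_0^\ell t^{2H+1}|\hat\chi(t\omega)|^2\,dt.$$

This is comparable to $(\ell^{-2}+|\omega|^2)^{-1-H}$. The corresponding covariance vanishes beyond distance $\ell$, and $f_*I\preceq f$ if $c$ is small.

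Write $F=F_*+F_0+\dots+F_J$ with independent terms, where $J=\lceil\log_2(1/\ell)\rceil$. The field $F_*$ has density $f_*I$. The others carry $f-f_*I$ on separate bands: $\ell|\omega|\ge1$ for $F_0$, then $2^{-j}\le\ell|\omega|<2^{1-j}$ for $0<j<J$, and the remaining frequencies for $F_J$. Put $G_j=F_j+\dots+F_J$.

Given a function $u$, subtract its mean on the doubled disc $2B_q$, and multiply by a smooth cutoff supported there and equal to one on $B_q$. Let $|u|_q$ be the $F_*$-norm of the result. Then

$$\sum_q|u|_q^2\le C\int|\omega|^2(\ell^{-2}+|\omega|^2)^H|\hat u|^2,\qquad |u|_q^2\le C\ell^{-2H}\int_{2B_q}\big(|\nabla u|^2+\ell^2|\nabla^2u|^2\big).$$

Indeed, after rescaling to $\ell=1$, the first bound follows from Poincaré's inequality for $H=0$ and $H=1$, and by interpolation in between. The second follows by bounding the Sobolev norm of order $1+H$ by that of order $2$. The two bounds give, respectively,

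$$\sum_q|v|_q^2\le C2^{2jH}\|v\|_{F_j}^2\quad(j\ge0),\qquad \mathbb E|G_j|_q^2\le C2^{-2j(1-H)}\quad(j\ge1). \tag{6}$$

*Summing over the bands.* Let $M_j=\mathbb E[\sum X_q\mid G_j]=\sum\psi_{qj}(G_j)$ and $M_{J+1}=\sum\mathbb EX_q$. Given $G_0$, the $X_q$ split into boundedly many independent families. Hoeffding's inequality gives $|\sum X_q-M_0|\lesssim\|a\|_2$ w.o.p.

Each $\psi_{qj}$ includes an average over $F_*$. By the shift bounds and locality,

$$|\partial_v\psi_{qj}|\le a_q|v|_q,\qquad|\partial_v\partial_w\psi_{qj}|\le2a_q|v|_q|w|_q.$$

So the gradient of $M_0$ with respect to $F_0$ is at most $C\|a\|_2$. Since $\psi_{qj}$ is even, its derivative vanishes at zero. For $j\ge1$ the field $G_j$ is smooth, and therefore $|\partial_v\psi_{qj}(G_j)|\le2a_q|v|_q|G_j|_q$. By (6), the gradient of $M_j$ with respect to $F_j$ is at most $C2^{jH}\|a\|_2\max_q|G_j|_q$.

Take $p=\lambda^2$. Gaussian moment bounds and (6) show that this maximum has $L^p$ norm at most $C\sqrt p\,2^{-j(1-H)}$. Pisier's inequality, applied conditionally on $G_{j+1}$, now gives

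$$\|M_j-M_{j+1}\|_{L^p}\le Cp\,2^{j(2H-1)}\|a\|_2\le Cp\|a\|_2.$$

Summing over the $O(\lambda)$ bands and applying Markov's inequality completes the argument.

**LEMMA 2.2.** *If $H\le1/2$ and the $X_q$ are even local statistics with $|X_q|\le a_q$, then w.o.p. $|\sum_q(X_q-\mathbb EX_q)|\lesssim\|a\|_2$.*

### 2.4 Classical Multidimensional Scaling

Let $D$ be a symmetric $N\times N$ matrix of approximate squared distances, and let $J$ be the centering projection. Let $\Lambda$ be the diagonal matrix of the two largest eigenvalues of $B=-JDJ/(2N)$. Classical multidimensional scaling (MDS) returns an $N\times2$ matrix $\hat X$ with $B\hat X=\hat X\Lambda$ and $\hat X^T\hat X/N=\Lambda$. We need a row-wise form of its perturbation theory (cf. Sibson [1979]), in which only averages of the errors matter.

Suppose $D_{ij}=|z_i-z_j|^2+E_{ij}$, where the $z_i$ are the rows of a centered matrix $X$. Assume $|z_i|\le C$ and $\Sigma=X^TX/N\succeq cI$. Assume also that the $|E_{ij}|$ are below a sufficiently small constant, and that $|N^{-1}\sum_jE_{ij}z_j|\le b$ for every $i$.

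Then $B=XX^T/N+W$ with $W=-JEJ/(2N)$. The absolute row sums of $W$ are small, and the entries of $WX$ are $O(b)$. Weyl's inequality gives $cI\preceq\Lambda\preceq CI$.

Set $O=(X^T\hat X/N)\Lambda^{-1}$, which is bounded, and $Z=\hat X-XO$. The eigenvector equation reads $Z=(WXO+WZ)\Lambda^{-1}$. Absorbing the last term shows that every entry of $Z$ is at most $Cb$. It follows that $\Lambda-O^T\Sigma O$ and $O\Lambda-\Sigma O$ have norm at most $Cb$. Hence so does $O^TO-I$, and $O$ is within $Cb$ of an orthogonal matrix.

**LEMMA 2.3.** *Under these assumptions, MDS recovers every $z_i$ to within $Cb$, up to one common rigid motion.*

## 3. LOCALIZATION WITHOUT A SURVEY

### 3.1 Problem Statement

The region $\Omega\subset\mathbb R^2$ is compact and convex, has diameter at most one, and contains a disc of radius $1/\kappa$. In the proofs we put the origin at the center of this disc. The positions $x_1,\dots,x_m$ are independent and uniform in $\Omega$. Three further sensors, the *anchors*, sit at known points $b_1,b_2,b_3\in\Omega$ that span a triangle of area at least $1/\kappa$.

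All sensors report fingerprints according to (1). The field is as in Section 2.1, $\|g\|\le\kappa$, and $0\le\sigma\le m^{-1/\kappa}$. Positions, field and noise vectors are independent. Any path loss that is twice continuously differentiable near $\Omega$ has an admissible extension for some $\kappa$. Put $S=g+F$ and

$$h=\max(m^{-1/2},\sigma^{1/H}).$$

The algorithm receives the fingerprints, the anchor positions, and $n,H,\kappa,\sigma,\varepsilon$. It does not know $\Omega$, $g$ or $f$. Throughout Section 3 we assume $H\le1/2$ and $nH>4$.

### 3.2 Algorithm Description

Set $\delta=\min\{\varepsilon/(12n),1/(8\kappa)\}$ and $\alpha=\min\{H,(1-H)/2,nH-4\}$. The scales are

$$Q=m^\delta,\quad t_k=Q^kh,\quad r=t_4,\quad L=Q^{\alpha/10},\quad R_k=L^kt_6,\quad e_k=t_6Q^{-\alpha/2}\exp(k\sqrt\lambda).$$

Note that $t_6\le Q^{-2}$ and $L^5e_k\le R_k$. Steps 1–3 use only the first $\lfloor h^{-2}\rfloor$ sensors, called the *working sample*.

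**Step 1: Pruning.** *Link* $i$ and $j$ if $|Y_i-Y_j|\le5\lambda^2h^H$. For $k=1,2$, let $W_k(i)$ be the component of $i$ in the link graph restricted to $\{v:|Y_v-Y_i|\le t_k^H\}$.

Say that $i$ and $j$ are *joined* if there are at least $Q^{1/2}$ vertex-disjoint link paths from $W_1(i)$ to $W_1(j)$ whose fingerprints all lie within $t_3^H$ of both $Y_i$ and $Y_j$. Paths of one vertex are allowed. Call $i$ *safe* if every two members of $W_2(i)$ are joined. Let $V$ be the set of safe sensors.

**Step 2: Coarse distances.** For $i,j\in V$, minimize over paths from $i$ to $j$ in the graph of joined safe sensors to obtain

$$\hat D_{ij}=\min_{\text{paths}}\ \max_{v\text{ on the path}}\max(|Y_v-Y_i|,|Y_v-Y_j|).$$

Give the pair the cost $r(1+\hat D_{ij}/r^H)^{2/H}$. Let $\hat T_{ij}$ be the least total cost of a chain from $i$ to $j$ in $V$. Put $A_0=\min(\hat T,4R_0)$, with zero diagonal.

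**Step 3: Refinement.** While $R_k\le L^{-2}$, construct $A_{k+1}$ as follows. Write $A=A_k$, $R=R_k$, $e=e_k$, $R'=LR$ and $s=L^2e$. Let $P$ be the shortest-path metric on $V$ whose edges are the pairs with $A_{ij}\le3R$, weighted by $A_{ij}+e$.

The *nodes* of a segment of length $d$ are its points at signed distance $pR$ from the midpoint, for integers $|p|\le d/(2R)-1$. For each center $o\in V$:

- (a) Apply MDS to $(P_{ij}^2)$ on $\{i:P_{oi}\le10R'\}$, obtaining points $w_i$.
- (b) Let $I=\{i:P_{oi}\le5R'\}$. For $i,j\in I$, attach to each node $\xi$ of $[w_i,w_j]$ the cluster $\{v:|w_v-\xi|\le s\}$. Let $U_{ij}$ be the mean $A$-length of a path from $i$ to $j$ through one independent uniform member of each cluster, in order.
- (c) Apply MDS to $(U_{ij}^2)$ on $I$. For $j\in I$, record the distance between the images of $o$ and $j$, capped at $4R'$. Record $4R'$ if $j\notin I$, or if an operation is undefined.

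Let $A_{k+1}$ be the symmetric part of the recorded matrix.

**Step 4: Positions.** Compute $P$ from the last matrix. Represent each sensor, including each anchor, by the safe sensor with the nearest fingerprint. Rescale $P$ so that the distance between the representatives of $b_1$ and $b_2$ is $|b_1-b_2|$. This gives estimates $\hat d_{jl}$ of $|x_j-b_l|$. Solve the two linear equations

$$|x-b_l|^2-|x-b_1|^2=\hat d_{jl}^2-\hat d_{j1}^2,\qquad l=2,3,$$

and project the solution onto $B(b_1,1)$ to obtain $\hat x_j$. If this is undefined, return $b_1$.

### 3.3 Localization Error Analysis

For statements that hold w.o.p., we may make two reductions. First, the shift inequality lets us take $g=0$. Second, we may take the working sample to be the restriction to $\Omega$ of a Poisson process on the plane, of intensity $\lfloor h^{-2}\rfloor/|\Omega|$, marked with the noise vectors. Conditioning on the correct sample size multiplies failure probabilities by at most $C\sqrt m$.

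By convexity, $\Omega\cap B(x,t)$ contains a disc of radius $ct$ whenever $x\in\Omega$ and $t\le1$. Put $h_+=\lambda^{1/H}h$. Then w.o.p. every point of $\Omega$ is within $h_+$ of a working sensor, every disc of radius $h$ holds $\tilde O(1)$ working sensors, and all noise terms are at most $h_+^H$. We assume these properties and those of Lemma 2.1.

#### Pruning

We show that Step 1 keeps almost all sensors and that the resulting graph has only short edges.

Sensors within $3h_+$ of each other are linked. So every segment in $\Omega$ is followed, to within $h_+$, by a link path. Choose a power $\Lambda$ of $\lambda$ large enough that the following hold for $t\in\{t_1,t_2,t_3\}$:

- Sensors within $t/\Lambda$ of each other have fingerprints within $t^H/4$.
- A link path with links of length at most $b$, whose fingerprints stay within $3t^H$ of the first, has diameter at most $\Lambda(t+b)/4$.

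The second property is (5). By the first, $W_1(i)$ contains all sensors within $t_1/(2\Lambda)$ of $x_i$. Likewise, $W_2(i)$ contains all sensors within $t_2/(2\Lambda)$ of any member of $W_1(i)$.

*Nearby sensors are joined.* Suppose $|x_i-x_j|\le t_3/(2\Lambda)$. Take congruent discs in $\Omega$ of radius $ct_1/\Lambda$, contained in $B(x_i,t_1/(4\Lambda))$ and $B(x_j,t_1/(4\Lambda))$. Connect them by parallel segments spaced $3h_+$ apart. Following these segments gives $Q/\lambda^C\ge Q^{1/2}$ disjoint admissible paths.

*Most sensors are safe.* Call a link *long* if its length is at least $t_3/\Lambda^2$. By Lemma 2.1(c), any disc of radius $\tilde O(t_3)$ contains $\tilde O(1)$ endpoints of long links. Call $i$ *$k$-exposed* if $W_k(i)$ contains such an endpoint.

If $i$ is not $k$-exposed, then $W_k(i)$ has diameter at most $t_3/(2\Lambda)$. In particular, a sensor that is not 2-exposed is safe.

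If $i$ is $k$-exposed, follow a path in $W_k(i)$ to the first such endpoint. That endpoint is within $t_3$ of $x_i$, and its fingerprint is within $t_k^H$ of $Y_i$. By Lemma 2.1(b), the $k$-exposed sensors in any disc of radius $t_3$ are therefore covered by $\tilde O(1)$ discs of radius $t_k$. Comparing areas, every point of $\Omega$ is within $\tilde O(t_k)$ of a sensor that is not $k$-exposed.

*Joined safe sensors are close.* First suppose that $i,j$ are joined and that $W_1(i),W_1(j)$ have diameter $\tilde O(t_3)$. Until it meets an endpoint of a long link, each of the disjoint paths stays within $\tilde O(t_3)$ of $x_i$. There are only $\tilde O(1)$ endpoints in that disc, so some path meets none. Hence $|x_i-x_j|\lesssim t_3$.

It remains to bound the diameter of $W_1(i)$ for safe $i$. Let $v\in W_1(i)$. Choose sensors that are not 1-exposed within $\tilde O(t_1)$ of $x_i$ and of $x_v$. Both belong to $W_2(i)$, so they are joined. The preceding paragraph applies to them and gives $|x_i-x_v|\lesssim t_3$. We have established the following.

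**LEMMA 3.1.** *W.o.p., every point of $\Omega$ is within $\tilde O(t_2)$ of $V$, and every disc of radius $t_3$ contains $\tilde O(Q^4)$ unsafe sensors. Safe sensors within $t_3/(2\Lambda)$ are joined, and joined safe sensors are within $\tilde O(t_3)$.*

#### Coarse distances

We compare $\hat T$ with a continuum version. Define $D(x,y)$ as in Step 2, using $F$ and the infimum over continuous paths in the plane. Let $T(x,y)$ be the infimum of the costs of chains of points from $x$ to $y$ with at least one step. The law of $T(x,y)$ depends only on $d=|x-y|$. Denote its least median by $\bar T(d)$.

*Shape of good chains.* Let $\mathcal G$ be the event of Lemma 2.1. On $\mathcal G$, part (a) and (5) show that a step of length $t\le1$ costs $r+t^2/r$, up to factors $\lambda^{\pm C}$. A longer step costs at least $\lambda^{-C}/r$. Thus $T(x,y)$ equals $r+d$ up to such factors, for $x,y$ within $\tilde O(1)$ of the origin.

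Let $x,y\in B(0,2)$, and take a chain $p_0,\dots,p_N$ whose cost is within $r$ of $T(x,y)$. Then $N\lesssim1+d/r$, and each subchain is also within $r$ of optimal. A step of length $t$ therefore satisfies $t^2/r\lesssim r+t$. So every step has length and cost $\tilde O(r)$.

By (5), the paths nearly attaining $D(p_k,p_{k+1})$ lie in a disc $B_k=B(p_k,r_1)$, where $r\le r_1\lesssim r$. If $B_k$ meets $B_l$, the subchain between them costs $\tilde O(r)$, so $|k-l|\lesssim1$. Hence each point belongs to $\tilde O(1)$ of these discs.

*Concentration.* Add to $F$ a function $u$ with $\|u\|_F\le\lambda$, and put $q=2/(1-H)$. The Sobolev and Morrey inequalities give $\|\nabla u\|_{L^q}\le C\lambda$, and bound the oscillation of $u$ on $B_k$ by $Cr_1^H\|\nabla u\|_{L^q(B_k)}$. The cost of step $k$ therefore rises by at most $\tilde O(r)\|\nabla u\|_{L^q(B_k)}$. By Hölder's inequality and the overlap bound, $T(x,y)$ rises by at most

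$$\Delta(d)=\lambda^Cr(1+d/r)^\theta,\qquad\theta=1-1/q=(1+H)/2.$$

Isoperimetry applied to $\mathcal G\cap\{T\le\bar T\}$ gives $T\le\bar T+\Delta$ w.o.p. The event $\mathcal G\cap\{T<\bar T-\Delta\}$ has probability at most $\Phi(-\lambda)$, since otherwise isoperimetry would give $\mathbb P(T<\bar T)>1/2$.

Moving an endpoint by $\tilde O(r)$ changes $T$ by $\tilde O(r)$, and hence changes $\bar T$ by $\tilde O(\Delta)$. After a union bound over a net and an increase of $C$, we obtain $|T(x,y)-\bar T(d)|\le\Delta(d)$ for all $x,y\in B(0,2)$, w.o.p.

*Linearity of the median.* Let $d+d'\le1$, and take $|z|=d+d'$. Concatenation gives $\bar T(d+d')\le\bar T(d)+\bar T(d')+3\Delta(d+d')$. Conversely, cut a nearly optimal chain from $0$ to $z$ at its first vertex at distance at least $d$ from $0$. Cut it again at the first vertex from there on that is within $d'$ of $z$. The first and last pieces span distances within $r_1$ of $d$ and $d'$. Enlarging $\Delta$ once more,

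$$|\bar T(d+d')-\bar T(d)-\bar T(d')|\le\Delta(d+d').$$

Set $\mu_0=\bar T(1)$, so that $\lambda^{-C}\le\mu_0\le\lambda^C$, and let $v(d)=|\bar T(d)-\mu_0d|$. Then $v(d)\le(v(2d)+\Delta(2d))/2$ for $d\le1/2$, and $v(d)\le v(1-d)+\Delta(1)$ for $d\ge1/2$. These give $\sup v\le3\Delta(1)$. Iterating the first inequality and using $\theta<1$ gives $v(d)\le C\Delta(d)$. Therefore

$$|T(x,y)-\mu_0d|\lesssim r(1+d/r)^\theta\qquad(x,y\in\Omega). \tag{7}$$

*Passing to the sample.* By Lemma 3.1, a path of joined safe sensors can be interpolated by segments, and a continuous path in $\Omega$ can be followed by joined safe sensors. Either operation changes the maximum in Step 2 by $\tilde O(t_3^H)$. It thus changes the cost by a factor $1+\tilde O(Q^{-H})$. In particular, $\hat T\ge(1-\tilde O(Q^{-H}))T$.

For the upper bound, move both endpoints into $(1-\kappa t_5)\Omega$, at cost $\tilde O(t_5)$. The segment between the new endpoints stays at distance at least $t_5$ from $\partial\Omega$. Cut it into pieces of length $t_5/\lambda^C$ and one remainder. For large $C$, the nearly optimal chains of these pieces, with their paths, stay in $\Omega$. Apply (7) to each piece. Together with the lower bound, this gives

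$$\big|\hat T_{ij}-\mu_0|x_i-x_j|\big|\lesssim t_5+Q^{-\alpha}|x_i-x_j|.$$

Say that $A_k$ is *accurate with scale* $\mu_k$ if

$$\big|(A_k)_{ij}-\min(\mu_k|x_i-x_j|,4R_k)\big|\le e_k\qquad\text{for all }i,j\in V. \tag{8}$$

The last estimate gives (8) for $k=0$. Moreover, a step of cost at most $4R_0$ has $\hat D\le(2t_5)^H$, so by (5) its path has diameter $\tilde O(t_5)$. This proves the next lemma.

**LEMMA 3.2.** *W.o.p., $A_0$ is accurate with a deterministic scale $\mu_0\in[\lambda^{-C},\lambda^C]$. The chains and paths that determine row $i$ of $A_0$ lie within $\tilde O(R_0)$ of $x_i$.*

#### Refinement

Suppose that w.o.p. $A_0,\dots,A_k$ are accurate with deterministic scales in $[\lambda^{-C},\lambda^C]$, and that $R_k\le L^{-2}$. We prove the same for $A_{k+1}$. Use the notation of Step 3, and rescale by writing $z_i=\mu_kx_i$, $\Omega'=\mu_k\Omega$ and $d_{ij}=|z_i-z_j|$. Let $\nu$ be the intensity in these units.

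Tile the plane by *cells* of side $e$. Poisson concentration and Lemma 3.1 show that, w.o.p., the number of safe sensors in each cell is

$$\nu\,|\text{cell}\cap\Omega'|+O(\nu e^2/L). \tag{9}$$

Since $R'\le1/L\ll\mu_k$, both neighborhoods in Step 3 will contain a disc of radius $cR'$ in $\Omega'$. They therefore have size of order $\nu R'^2$ and covariance at least $cR'^2I$.

*The provisional chart.* Every edge weight defining $P$ is at least the true length of the edge. Following a segment in steps of about $R$ gives

$$d_{ij}\le P_{ij}\le d_{ij}+Ce(1+d_{ij}/R). \tag{10}$$

So the computation at $o$ involves only sensors within $20R'$ of $z_o$. By Lemma 2.3 in units of $R'$, we may align the chart so that $|w_i-z_i|\le CLe$. The task is to remove this factor $L$.

*A local copy of the algorithm.* The computation of $A_k$ has boundedly many layers: links, joins, safety, $A_0$, and then the recorded and symmetrized matrices. For the analysis, define a truncated version. In each layer it computes the value at $i$, or at $(i,j)$, using only sensors within distance $\lambda^CR$ of sensor $i$. More distant pairs are unlinked, unjoined, or capped. Run this version on the Poisson process in the whole plane.

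Its output at $i$ depends only on sensors within $\tilde O(R)$. The output is unchanged by a rigid motion of all positions, and by replacing all fingerprints $Y$ with $\pm Y+\text{constant}$.

The actual algorithm also uses only sensors within $\tilde O(R)$ in the layers from $A_0$ on, by Lemma 3.2 and (10). Its earlier layers at $i$ use only link paths from $i$ with fingerprints within $2t_3^H$ of $Y_i$. By (5), these paths stay within $\tilde O(R)$ until they meet a link of original length at least $R$. Call an endpoint of such a link a *defect*.

Choose the truncation exponent large enough. Induction over the layers then gives an $\ell$ with $4R\le\ell\lesssim R$ and the following properties. The truncated outputs in $B(\xi,2R)$ depend only on the data in $B(\xi,\ell)$. They equal the actual outputs if $B(\xi,\ell)$ lies in $\Omega'$ and contains no defect. By Lemma 2.1(c), a disc of radius $CR'$ contains only

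$$\tilde O\big(1+L^2(h/R)^{nH-4}\big)=\tilde O(1) \tag{11}$$

defects.

*The mean error is a dilation.* Let $|\xi-\xi'|=R$. In the truncated algorithm, average $A_{vv'}-d_{vv'}$, clipped to $[-e,e]$, over safe $v\in B(\xi,s)$ and $v'\in B(\xi',s)$. Call the result $\eta(\xi,\xi')$, and set it to zero if either set is empty. Invariance under rigid motions gives

$$\mathbb E\eta(\xi,\xi')=\beta R$$

for a single deterministic number $\beta$ with $|\beta|\le e/R$.

For $x,y\in\Omega'$, call a pair of consecutive nodes $(\xi,\xi')$ of $[x,y]$ *interior* if $B(\xi,\ell)\subset\Omega'$. Let $Z(x,y)$ be the sum of $\eta(\xi,\xi')-\beta R$ over the interior pairs. Let $N(x,y)$ be the number of other pairs. We claim that, for $i,j\in I$ and any $x,y\in\Omega'$ in the cells of $z_i,z_j$,

$$U_{ij}=(1+\beta)d_{ij}+Z(x,y)+\tilde O(e)+O(eN(x,y)). \tag{12}$$

Each path averaged in $U_{ij}$ has $O(L)$ steps. If it has intermediate vertices, each step advances at least $R/2$ along $[z_i,z_j]$ and moves $O(s)$ across it. Its true length is thus $d_{ij}+O(Ls^2/R)=d_{ij}+O(e)$, because $L^5e\le R$. All steps are shorter than $4R$, so each has error at most $e$ in $A$.

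Apart from $O(1)$ end nodes, the nodes of $[w_i,w_j]$ are within $CLe$ of those of $[x,y]$. By (9), the uniform law on an actual cluster is within $CLe/s=C/L$, in total variation, of the uniform law on the safe sensors in the corresponding $B(\xi,s)$. An interior pair with no defect in $B(\xi,\ell)$ therefore contributes mean error $\eta(\xi,\xi')+O(e/L)$. By (11), only $\tilde O(1)$ pairs are near defects. Finally, the terms $\beta R$, summed over all pairs, give $\beta d_{ij}+O(e)$. This proves (12).

*The fluctuations cancel.* Put $E_{ij}=U_{ij}^2-(1+\beta)^2d_{ij}^2$. Since $U_{ij}-(1+\beta)d_{ij}=O(Le)$, we have $|E_{ij}|\le CR'Le\ll R'^2$.

Fix one point of $\Omega'$ in every cell that meets it. Let $\bar z$ and $x$ be those of the cells of $z_o$ and $z_i$, and put $\Gamma=\Omega'\cap B(\bar z,5R')$. Let $\phi(y)$ be either $1$ or a coordinate of $(y-\bar z)/R'$.

Square (12) and average $y$ over the part of the cell of $z_j$ in $\Omega'$. The quadratic term is $O(L^2e^2)=O(R'e)$. By (9) and (10), replacing the sum over $j\in I$ by an integral over $\Gamma$ changes a fraction $O(1/L)$ of the mass. This costs a further $O(R'e)$. Hence

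$$\Big|\frac1{|I|}\sum_{j\in I}E_{ij}\phi(z_j)\Big|\lesssim R'\Big(e+\frac e{R'^2}\int_\Gamma N(x,y)\,dy+\Big|\frac1{R'^3}\int_\Gamma|x-y|\,\phi(y)Z(x,y)\,dy\Big|\Big). \tag{13}$$

For the first integral, let $b(y)$ be the distance from $y$ to $\partial\Omega'$. This function is concave on $\Omega'$, so $b(x+t(y-x))\ge tb(y)$. It follows that $N(x,y)\le1+CL\min(1,\ell/b(y))$. Since $\Gamma$ is convex with perimeter at most $10\pi R'$, the set $\{y\in\Gamma:b(y)\le u\}$ has area at most $CR'u$. Summing dyadically in $u$ gives $\int_\Gamma N\lesssim R'^2$.

For the last term of (13), group the node pairs by the square $q$ of side $\ell$ that contains the first node. The term becomes $|\sum_q(X_q-\mathbb EX_q)|$, where $X_q$ is a deterministic weighted integral of values of $\eta$. The noise is symmetric, so $X_q$ is an even local statistic.

The segments from $x$ that meet $q$ occupy an angle at most $C\ell/(\ell+\operatorname{dist}(x,q))$, and each has $\tilde O(1)$ nodes in $q$. We may therefore take

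$$a_q=\frac{\lambda^Ce\,\ell}{\ell+\operatorname{dist}(x,q)},\qquad\sum_qa_q^2\lesssim e^2.$$

Lemma 2.2, in the original units, bounds the term by $\tilde O(e)$ w.o.p. There are only polynomially many choices of $\bar z,x,\phi$. Thus the left side of (13) is $\tilde O(R'e)$ simultaneously for all $o$, $i$ and $\phi$.

Apply Lemma 2.3 to the centered points $(1+\beta)z_i/R'$. Step 3(c) recovers the points $(1+\beta)z_i$ to within $\tilde O(e)$, which is much smaller than $e_{k+1}$. For $j\notin I$, (10) gives $(1+\beta)d_{oj}>4R'$, so the cap is correct. This proves (8) at level $k+1$, with $\mu_{k+1}=(1+\beta)\mu_k$. Because $L$ is a fixed power of $m$, there are boundedly many rounds, and the induction is complete.

**LEMMA 3.3.** *W.o.p., every matrix $A_k$ computed by the algorithm is accurate, with a deterministic scale in $[\lambda^{-C},\lambda^C]$.*

#### Positions

At the last level $R_k>L^{-2}$. By (10), $P_{ij}/\mu_k$ estimates $|x_i-x_j|$ for all safe pairs with error $\tilde O(L^2e_k)\le t_6$. We now return to general $g$ and fixed sample size.

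Define the *ambiguity radius*

$$\rho(x)=\sup\{|y-x|:y\in\Omega,\ |S(y)-S(x)|\le t_6^H\}.$$

By Lemma 3.1, the fingerprint of any sensor $j$ is within $\tilde O(t_2^H)$ of that of its representative. The representative is therefore within $\rho(x_j)$ of $x_j$. The equations of Step 4 are well conditioned, and the error is never more than two. So w.o.p., for all $j$,

$$|\hat x_j-x_j|\le C\big(t_6+\rho(x_j)+\rho(b_1)+\rho(b_2)+\rho(b_3)\big). \tag{14}$$

Let $t\ge4t_6$. Outside an event of negligible probability, $\rho(x)>t$ forces some $y\in t_6\mathbb Z^2\cap B(0,2)$ to have $|y-x|\ge t/2$ and $|S(y)-S(x)|\le2\lambda t_6^H$. Summing (4) over $y$ gives $\mathbb P(\rho(x)>t)\lesssim(t_6/t)^{nH-2}$. Rounding $x$ as well gives $\mathbb P(\sup_x\rho(x)>t)\lesssim t_6^{-2}(t_6/t)^{nH-2}$. Substituting into (14), with $t_6=Q^6h$ and $Q^{6n}\le m^{\varepsilon/2}$, we reach the main result.

**THEOREM 3.4.** *In the model of Section 3.1, let $H\le1/2$, $nH>4$ and $\varepsilon>0$. For all $m$ large enough in terms of $n,H,\kappa,\varepsilon$, every sensor $j$ satisfies*

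$$\mathbb P(|\hat x_j-x_j|>t)\le m^\varepsilon(h/t)^{nH-2}\quad\text{for all }t>0,\qquad\mathbb E|\hat x_j-x_j|\le m^\varepsilon h.$$

*Moreover, with probability at least $1-m^{-\varepsilon}$,*

$$\max_j|\hat x_j-x_j|\le m^\varepsilon h^\gamma,\qquad\gamma=\frac{nH-4}{nH-2}.$$

Three features of the theorem deserve comment.

(1) With exponential covariance, $n\ge9$ and $\sigma\le m^{-1/4}$, the expected error is at most $m^{-1/2+\varepsilon}$. It is governed by the spacing of all the sensors, although only three have known positions.

(2) In the same setting, the largest error is at most $m^{-(n-8)/(2n-8)+\varepsilon}$ with probability tending to one. Further base stations improve the worst error, but leave the exponent of the typical error unchanged.

(3) Arbitrary unknown receiver gains cost one extra base station. A gain adds a multiple of $(1,\dots,1)$ to $Y_j$. Orthogonal projection removes it and leaves an instance of the same model in dimension $n-1$.

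## 4. COMPUTATIONAL COST

Step 1 solves one maximum-flow problem per pair of sensors, stopping after $\lceil Q^{1/2}\rceil$ augmentations. Step 2 solves one bottleneck-path problem per pair, followed by an all-pairs shortest-path problem. In Step 3, each center requires $O(m^2L)$ averages over pairs of clusters, each costing $O(m^2)$.

The total is $O(m^6)$ arithmetic operations and $O(m)$ eigendecompositions of order at most $m$. These exponents do not depend on $\varepsilon$. Once the safe sensors are located, any further sensor needs only a nearest-neighbor search, which takes $O(nm)$ time.

## 5. LOWER BOUNDS

We keep the model of Section 3.1, but allow any $n\ge1$ and $H\in(0,1)$. The estimator is now told $\Omega,g,f,\sigma$ and the positions of the last $\lfloor m/2\rfloor$ sensors. The obstruction is that two distant sensors with almost equal fingerprints can be exchanged.

Fix a set $I$ of $M=\lfloor h^{-2}/2\rfloor$ unsurveyed sensors, and a distance $t\in[h,1/(10\kappa)]$. For distinct $i,j\in I$, define

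$$\mathcal E_{ij}=\{2t\le|x_i-x_j|\le4t,\ |Y_i-Y_j|\le h^H\},\qquad\mathcal F_i=\{|\hat x_i-x_i|\ge t\}.$$

Put $\varphi(u)=\min(1,(h/u)^{nH})$ and $p=t^2\varphi(t)$.

*Exchanging two sensors.* Consider the configurations with $2t\le|x_i-x_j|\le4t$. If $\sigma<h^H$, so that $h=m^{-1/2}$, require also that no other sensor lies within $h$ of $x_i$ or $x_j$. This set of configurations has probability at least $ct^2$, and is invariant under exchanging $i$ and $j$.

Fix such a configuration. By (3), or by the noise if $\sigma=h^H$,

$$\operatorname{Var}\Big(\sum_kv_k\cdot Y_k\Big)\ge s^2|v_i-v_j|^2,\qquad s=ch^H.$$

We can therefore write $Y_i=Y_i'+sZ$, $Y_j=Y_j'-sZ$, and $Y_k=Y_k'$ otherwise. Here $Y'$ is Gaussian and $Z$ is an independent standard Gaussian vector.

For small $c$, the difference $Y_i'-Y_j'$ has mean $O(t^H)$ and covariance comparable to $t^{2H}I$. It lies in $B(0,s)$ with probability at least $c\varphi(t)$. Given such a $Y'$, the sum $Y_i+Y_j$ and all other fingerprints are fixed, while $Y_i-Y_j$ has density at least $cs^{-n}$ on $B(0,s)$.

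So the law of $Y$ dominates a measure of mass $c\varphi(t)$ that is carried by $\{|Y_i-Y_j|\le s\}$ and is invariant under exchanging $Y_i$ and $Y_j$. The law under the exchanged configuration dominates the same measure. No estimate is at distance less than $t$ from both $x_i$ and $x_j$. Integrating over configurations gives

$$\mathbb P(\mathcal E_{ij}\cap\mathcal F_i)\ge cp. \tag{15}$$

*Counting exchanges.* Given the positions, $\mathcal E_{ij}$ has probability at most $C\varphi(t)$ by (4). For a second pair $\{k,l\}$, let $u$ be the larger of the distances from $x_k$ and $x_l$ to $\{x_i,x_j\}$. Applying (4) to the farther point bounds the conditional probability of $\mathcal E_{kl}$ by $C\varphi(\min(u,t))$.

Define

$$J_1=M\int_0^t\varphi(u)u\,du,\qquad J_2=M^2\int_0^t\varphi(u)u^3\,du,$$

and note that $J_1\le C(1+J_2)$. These integrals account for pairs sharing one index and for disjoint pairs, respectively. With $N_i=\sum_j\mathbf 1_{\mathcal E_{ij}}$ and $N=\sum_iN_i$, integration over the positions gives

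$$\mathbb EN_i^2\le CMp(1+Mp+J_1),\qquad\mathbb EN^2\le CM^2p(1+M^2p+J_2). \tag{16}$$

*One sensor.* If $nH>2$, then $Mp$ and $J_1$ are bounded. For any $K>0$, (15) and (16) give

$$cMp\le\mathbb E[N_i\mathbf 1_{\mathcal F_i}]\le K\,\mathbb P(\mathcal F_i)+CMp/K.$$

A large constant $K$ yields $\mathbb P(\mathcal F_i)\ge c(h/t)^{nH-2}$.

*The whole network.* Take $t=t_*/(10\kappa)$, where

$$t_*=\begin{cases}h^{(nH-4)/(nH-2)},&nH>4,\\(\log(1/h))^{-1/2},&nH=4,\\1,&nH<4.\end{cases}$$

In these three cases $M^2p$ has order $1$, $\log(1/h)$ and $h^{nH-4}$, respectively. In each case $1+J_2\le CM^2p$, so $\mathbb EN^2\le C(M^2p)^2$. By (15) and the Cauchy–Schwarz inequality,

$$cM^2p\le(\mathbb EN^2)^{1/2}\,\mathbb P\Big(\bigcup_i\mathcal F_i\Big)^{1/2}.$$

The two bounds together give the following.

**THEOREM 5.1.** *In the model of Section 3.1, with any $n\ge1$, $H\in(0,1)$ and large $m$, consider any estimator that also knows $\Omega,g,f,\sigma$ and the last $\lfloor m/2\rfloor$ positions. Then*

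$$\mathbb P\big(\max_j|\hat x_j-x_j|\ge ct_*\big)\ge c.$$

*If $nH>2$, then every unsurveyed sensor $i$ satisfies*

$$\mathbb P(|\hat x_i-x_i|\ge t)\ge c(h/t)^{nH-2}\qquad\text{for }h\le t\le1/(10\kappa),$$

*and in particular $\mathbb E|\hat x_i-x_i|\ge ch$.*

All three bounds of Theorem 3.4 are therefore sharp up to a factor $O(m^\varepsilon)$. The condition $nH>4$ is also necessary for the largest error to be polynomially small. For exponential covariance, it means at least nine base stations.

## 6. DISCUSSION

Under isotropic Gaussian shadowing with $H\le1/2$ and $nH>4$, three anchors give the same error exponents as a survey of half the network. Inequality (14) explains why. The geometry of the network can be learned almost to the resolution of the data, and the remaining error comes from places that have nearly equal fingerprints. A survey cannot separate those places either.

The result is asymptotic. The scales in the algorithm separate only for very large networks, and we make no claim about practical sizes. The model requires the field to remain rough down to scale $h$, and it excludes discontinuities such as walls. Uniform deployment and isotropy are what make the mean error of a round a dilation. The restriction $H\le1/2$ enters through Lemma 2.2.

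We have not determined the optimal expected error for $2<nH\le4$, for $H>1/2$, or for an unknown nonuniform deployment. Nor have we shown that the factor $m^\varepsilon$ can be replaced by a power of $\log m$.
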